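\documentclass[11pt,onecolumn,a4paper]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{sectsty}
\allsectionsfont{\normalfont\sffamily\bfseries}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}

\title{\sffamily\bfseries A short proof of stability for minority rewards in the Mann--Helbing model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group predicts well when its members spread their attention over the available information in the right proportions. Mann and Helbing argued that these proportions are stationary and stable under imitation if agents are paid only for being right when the majority is wrong. Their argument uses normal approximations and covers two families of small perturbations. Here we derive the result from one inequality for relative entropy, adapted from the analysis of the Winnow learning algorithm. We assume an infinite population in which every factor initially receives some attention. For any number of factors, with any correlations, the ideal distribution is stationary and Lyapunov stable, and the population converges to a state in which a strict majority is never wrong. For jointly normal factors with non-singular covariance, that state is the ideal distribution. For binary factors whose combinations are all possible, its $\ell^1$ distance from the ideal is at most four times the largest factor weight.
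\end{abstract}

People who copy successful peers tend to end up consulting the same sources, and the group then loses the diversity on which its accuracy rests. Hong, Page and Riolo \cite{hong} modelled how this process depends on the way predictions are paid. Within their framework, Mann and Helbing \cite{mann} introduced `minority rewards', which go only to agents who are correct and outvoted. Their main analytical result is that the ideal distribution of attention, in which each factor is followed in proportion to its importance, is stationary and stable under these rewards.

Stability is the difficult half of this result, because the rewards are not smooth. Mann and Helbing treat a transfer of attention between two factors by working through four scenarios. They treat a perturbation spread over many factors by a separate expansion, which they then adapt to weakly correlated factors. Each calculation is to first order in the perturbation and assumes that the number of factors is large. For other perturbations, and for distant starting points, their evidence is numerical.

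The tools for a shorter argument already exist. Relative entropy is the classical Lyapunov function for an evolutionarily stable state \cite{hofbauer}. It is also a standard measure of progress for Winnow and related algorithms, which reweight a vote multiplicatively after each mistake \cite{littlestone,grove}. Our main inequality is a continuous-time form of that analysis, and is closest to the hinge-loss bounds of Gentile and Warmuth \cite{gentile}. In the study of collective intelligence, the nearest later work we know concerns `feedback' rewards \cite{wang25,wang26}. Wang, Su and Plotkin \cite{wang26} relate these to perceptron learning, in a model with real-valued opinions and layered voting, and use the margin-weighted error of the vote as a Lyapunov function. The same error appears below as a lower bound on the rate at which relative entropy falls, which is what forces it to zero.

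Here we show that imitation under minority rewards is a mistake-driven reweighting of the Winnow type. Stationarity, stability and convergence then follow together in about half a page, with no expansion and no classification of perturbations.

\section*{Results}

We use the model and notation of \cite{mann}. There are $n$ random factors $x=(x_1,\dots,x_n)$, with weights $\beta_i>0$ that sum to one. A proportion $\rho_i$ of the agents observes $x_i\in\{-1,1\}$ and votes for that value. The outcome and the collective vote are
\begin{equation}
Y=\sign(\beta\cdot x),\qquad V=\rho\cdot x .
\end{equation}
The collective accuracy is $C(\rho)=P(YV>0)$, so that a tie counts as a failure. The \emph{ideal distribution} is $\rho=\beta$.

An agent attending to factor $i$ votes with a proportion $z_i=(1+x_iV)/2$ of the population, and receives a unit reward if $x_i=Y$ and $z_i<1/2$. These two conditions are equivalent to $Yx_i=1$ and $YV<0$. The reward is therefore
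\begin{equation}\label{eq:reward}
R_i=\theta\,\frac{1+Yx_i}{2},\qquad
\theta=\begin{cases}1&\text{if } YV<0,\\ 0&\text{if } YV>0.\end{cases}
\end{equation}
On a tie we allow any $\theta\in[0,1]$. What makes the proof short is that $\theta$ is the same for all agents, while the rest of the reward is affine in $x_i$. Attention evolves by the replicator equation
\begin{equation}\label{eq:rep}
\dot\rho_i=\rho_i\Big(\E(R_i)-\sum_{j}\rho_j\E(R_j)\Big).
\end{equation}

We treat two versions at once. In the \emph{binary model}, $x$ has an arbitrary distribution on $\{-1,1\}^n$ and nothing is approximated. In the \emph{normal model}, which expresses the large-$n$ approximation behind the stability analysis of \cite{mann}, the same equations are used with $x$ a centred normal vector of positive definite covariance $q$ (see Methods).

\medskip
\noindent\textbf{Theorem.} \emph{In either model, and for every $n$, the ideal distribution is stationary and Lyapunov stable. Every trajectory with all $\rho_i(0)>0$ converges to a distribution $\rho^*$ that has positive entries and satisfies $P(Y\rho^*\cdot x<0)=0$. Moreover:}
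\begin{enumerate}
\item[(a)] \emph{In the normal model, $\rho^*=\beta$ and $C(\rho(t))\to1$.}
\item[(b)] \emph{In the binary model, if all $2^n$ values of $x$ have positive probability, then $\|\rho^*-\beta\|_1\le4\max_i\beta_i$.}
\item[(c)] \emph{In the binary model with independent, unbiased factors, $\liminf_{t\to\infty}C(\rho(t))\ge1-1/\sqrt n$.}
\end{enumerate}

The proof is in the Supplementary Information, and its idea can be put in words. Rewards are paid only when at most half of the agents are correct. On those same occasions at least half of an ideally distributed population would be correct, since the outcome is its majority vote. The ideal distribution therefore always earns at least as much as the current one. Under the replicator equation, this surplus is exactly the rate at which the relative entropy between the two distributions falls.

Part (a) is the return to the ideal distribution described by Mann and Helbing, now from every positive starting point and for every non-singular covariance. The return is exponentially fast (see Supplementary Information).

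Parts (b) and (c) describe what happens without the approximation. Exact return to $\beta$ is then false in general. If $\beta\cdot x$ is never zero, every $\rho$ close enough to $\beta$ already has $C(\rho)=1$, so nobody is paid and nothing moves. Part (b) limits the size of this effect, which is of order $1/n$ for the uniformly sampled weights of \cite{mann}. Ties must also be allowed for. With independent, unbiased factors, $\beta=(\frac35,\frac15,\frac15)$ and a uniform start, only the first factor is ever rewarded. The population stops at $(\frac12,\frac14,\frac14)$, where a quarter of all votes are tied.

\section*{Discussion}

The original analysis estimates the expected reward of each factor separately. Each of these is the probability that two weighted sums of the factors have opposite signs, given the value of one factor, and estimating it calls for a central limit theorem. Stability, however, needs only the combination $\sum_i(\beta_i-\rho_i)R_i$, which is non-negative for every single value of $x$. For this reason the number of factors, their correlations and the shape of the perturbation play no part in the argument.

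Our results concern deterministic imitation in an infinite population, with an outcome that is a weighted majority of the factors. The initial condition matters, since imitation cannot revive a factor that nobody follows. We have not addressed finite populations, or the numerical findings of \cite{mann} on market rewards.

\section*{Methods and Materials}

\subsection*{Terminology}
A distribution is a non-negative vector whose entries sum to one, and $\|v\|_1=\sum_i|v_i|$. We set $\sign(0)=1$, although any other fixed choice of $Y=\pm1$ would do. Relative entropy is
\[
D(b\,\|\,\rho)=\sum_i b_i\log(b_i/\rho_i),\qquad 0\log0=0 .
\]
We use Pinsker's inequality, $\|b-\rho\|_1^2\le2D(b\,\|\,\rho)$ \cite{cover}.

\subsection*{Evolutionary dynamics}
In the binary model the expected rewards jump when $\rho$ crosses a tie. A \emph{trajectory} therefore means a locally absolutely continuous path of distributions that satisfies equation \ref{eq:rep} for almost every $t\ge0$. The value of $\theta$ on ties may depend on $x$ and $t$, so every tie convention is covered. Expected rewards are bounded, so $|\dot\rho_i|\le M\rho_i$ for a constant $M$, and positive proportions stay positive.

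Trajectories exist from every positive start. A differential inclusion $\dot u\in F(u)$ on $\mathbb R^n$ has a solution for all $t\ge0$, from any initial point, if $F$ is bounded and has a closed graph and non-empty convex values \cite{filippov}. Put $\rho_i=e^{u_i}/\sum_je^{u_j}$, and let $F(u)$ be the set of vectors $(\E(R_i))_i$ permitted by equation \ref{eq:reward}. In the binary model the hypotheses hold because the permitted $\theta$ form a box in $[0,1]^{2^n}$ whose graph over $\rho$ is closed. In the normal model $F$ is single-valued and continuous. Differentiating $\rho_i$ gives equation \ref{eq:rep}. We do not need uniqueness.

\subsection*{Normal approximation for expected rewards}
For large $n$, Mann and Helbing replace weighted sums of factors by normal variables with the same first two moments. The normal model makes this replacement once, in equation \ref{eq:reward}. There $R_i$ is no longer a literal payment, and only its expectation is used. The Supplementary Information shows how their perturbation equation arises from this model, and also proves the stability of that equation directly. We make no claim about the particular numerical scheme used in their simulations, and none of our statements about the binary model relies on an approximation.

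\begin{thebibliography}{99}

\bibitem{hong} Hong, L., Page, S.~E. \& Riolo, M. Incentives, information, and emergent collective accuracy. \emph{Managerial and Decision Economics} \textbf{33}, 323--334 (2012).

\bibitem{mann} Mann, R.~P. \& Helbing, D. Optimal incentives for collective intelligence. \emph{Proceedings of the National Academy of Sciences} \textbf{114}, 5077--5082 (2017). arXiv:1611.03899.

\bibitem{hofbauer} Hofbauer, J. \& Sigmund, K. \emph{Evolutionary Games and Population Dynamics} (Cambridge University Press, 1998).

\bibitem{littlestone} Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} \textbf{2}, 285--318 (1988).

\bibitem{grove} Grove, A.~J., Littlestone, N. \& Schuurmans, D. General convergence results for linear discriminant updates. \emph{Machine Learning} \textbf{43}, 173--210 (2001).

\bibitem{gentile} Gentile, C. \& Warmuth, M.~K. Linear hinge loss and average margin. \emph{Advances in Neural Information Processing Systems} \textbf{11} (1998).

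\bibitem{wang25} Wang, G. \emph{et al.} Individual incentives that promote collective intelligence. \emph{Proceedings of the National Academy of Sciences} (2025).

\bibitem{wang26} Wang, G., Su, Q. \& Plotkin, J.~B. An evolutionary origin of collective decision making in humans and machines. arXiv:2610.05676 (2026).

\bibitem{cover} Cover, T.~M. \& Thomas, J.~A. \emph{Elements of Information Theory}, 2nd edn (Wiley, 2006).

\bibitem{filippov} Filippov, A.~F. \emph{Differential Equations with Discontinuous Righthand Sides} (Kluwer, 1988).

\bibitem{opial} Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bulletin of the American Mathematical Society} \textbf{73}, 591--597 (1967).

\bibitem{knn} Kurz, S., Napel, S. \& Nohn, A. The nucleolus of large majority games. arXiv:1310.0004 (2013).

\bibitem{kurz} Kurz, S. Bounds for the diameter of the weight polytope. arXiv:1808.03165 (2018).

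\bibitem{erdos} Erd\H{o}s, P. On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society} \textbf{51}, 898--902 (1945).

\end{thebibliography}

\clearpage
\section*{Supplementary Information}
\section*{Mathematical analysis of the minority rewards scheme}

\subsection*{Stationarity and stability of the ideal distribution}
Let $L(\rho)=\E\max(-Y\rho\cdot x,\,0)$ be the expected margin by which the vote is wrong. This function is continuous, and $L(b)=0$ exactly when $Yb\cdot x\ge0$ almost surely. In particular $L(\beta)=0$.

Take any distribution $b$ with $L(b)=0$, and any trajectory with a positive start. By equations \ref{eq:rep} and \ref{eq:reward}, and since $\sum_ib_i=\sum_i\rho_i=1$, for almost every $t$ we have
\begin{equation}\label{eq:key}
\boxed{\;
\frac{d}{dt}D(b\,\|\,\rho)=\sum_i(\rho_i-b_i)\E(R_i)
=\tfrac12\E(\theta\,Y\rho\cdot x)-\tfrac12\E(\theta\,Yb\cdot x)
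\le-\tfrac12L(\rho).\;}
\end{equation}
In the last step, the first expectation equals $-L(\rho)$ by the definition of $\theta$, and the second is non-negative.

Setting $b=\beta$ and integrating gives
\begin{equation}\label{eq:int}
D(\beta\,\|\,\rho(t))+\tfrac12\int_0^tL(\rho(s))\,ds\le D(\beta\,\|\,\rho(0)).
\end{equation}
Hence $\|\rho(t)-\beta\|_1^2\le2D(\beta\,\|\,\rho(0))$ for all $t$. The right-hand side is zero when $\rho(0)=\beta$, which proves stationarity. It tends to zero as $\rho(0)\to\beta$, which proves Lyapunov stability.

\subsection*{Convergence from any positive start}
By equation \ref{eq:int}, $L(\rho(t))$ is integrable over $[0,\infty)$. By compactness there are therefore times $t_k\to\infty$ at which $\rho(t_k)$ converges to a distribution $\rho^*$ with $L(\rho^*)=0$, that is, with $P(Y\rho^*\cdot x<0)=0$. The entries of $\rho^*$ are positive because $D(\beta\,\|\,\rho(t_k))$ is bounded.

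Now apply equation \ref{eq:key} with $b=\rho^*$, a device familiar from fixed-point theory \cite{opial}. The function $D(\rho^*\|\,\rho(t))$ is non-increasing and tends to zero along $t_k$. It therefore tends to zero, and $\rho(t)\to\rho^*$. Fatou's lemma then gives
\begin{equation}\label{eq:acc}
\liminf_{t\to\infty}C(\rho(t))\ge P(Y\rho^*\cdot x>0)=1-P(\rho^*\cdot x=0).
\end{equation}

\subsection*{The limiting distribution and its accuracy}
\noindent\textbf{Part (a).} If $\rho^*\ne\beta$, these two vectors are linearly independent, since both sum to one. The set $\{x:\beta\cdot x>0>\rho^*\cdot x\}$ is then open and non-empty, so it has positive probability. This contradicts $L(\rho^*)=0$. Thus $\rho^*=\beta$. Ties have probability zero, so equation \ref{eq:acc} gives $C\to1$.

\medskip
\noindent\textbf{Part (b).} This bound is known for weighted voting games, as is the idea of sorting by ratio; see \cite{knn} and \cite[Lemma 4.1]{kurz}. We include a short proof. Order the factors so that $\beta_i/\rho^*_i$ is non-increasing. Let $k$ be the first index with $\beta_1+\dots+\beta_k>1/2$, and put $\lambda=\beta_k/\rho^*_k$. Let $\xi_i=1$ for $i\le k$ and $\xi_i=-1$ for $i>k$. Then $0<\beta\cdot\xi\le2\beta_k$. Since $x=\xi$ has positive probability, $\rho^*\cdot\xi\ge0$. By the ordering,
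\[
\|\beta-\lambda\rho^*\|_1=(\beta-\lambda\rho^*)\cdot\xi\le2\beta_k .
\]
For any distribution $\rho$ and any $\lambda$, summing coordinates shows that $|1-\lambda|\le\|\beta-\lambda\rho\|_1$. The triangle inequality then gives
\begin{equation}\label{eq:scale}
\|\beta-\rho\|_1\le2\|\beta-\lambda\rho\|_1 .
\end{equation}
Hence $\|\beta-\rho^*\|_1\le4\beta_k$.

\medskip
\noindent\textbf{Part (c).} The Erd\H{o}s--Littlewood--Offord inequality \cite{erdos} states that a sum $\sum_i\pm a_i$ with all $a_i\ne0$ vanishes for at most $\binom{n}{\lfloor n/2\rfloor}$ choices of signs. So $P(\rho^*\cdot x=0)\le2^{-n}\binom{n}{\lfloor n/2\rfloor}\le1/\sqrt n$, and equation \ref{eq:acc} applies. This completes the proof of the Theorem. \hfill$\square$

\section*{Correlated factors and the rate of return}
This section is not needed for the Theorem, whose proof uses independence only in part (c). It supplies the rate in the normal model and makes the comparison with \cite{mann} explicit.

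\medskip
\noindent\textbf{Exponential convergence.} Write $\|v\|_q^2=v^{\mathsf T}qv$ and $\bar v=v/\|v\|_q$. For normal $x$ we have $\E(x\mid\bar v\cdot x)=(\bar v\cdot x)\,q\bar v$, and so $\E(x\sign(v\cdot x))=\sqrt{2/\pi}\;q\bar v$. Since $\theta Y=(Y-\sign V)/2$ almost surely, equation \ref{eq:reward} becomes $R_i=\theta/2+x_i(Y-\sign V)/4$. (The second term is a multiple of the feedback reward of \cite{wang25,wang26}.) Taking expectations,
\begin{equation}\label{eq:normal}
\E(R_i)=\frac{1-C}{2}+\frac{\big(q(\bar\beta-\bar\rho)\big)_i}{2\sqrt{2\pi}} .
\end{equation}
The first equality in equation \ref{eq:key} now reads
\[
\frac{d}{dt}D(\beta\,\|\,\rho)=-\frac{\|\beta\|_q+\|\rho\|_q}{4\sqrt{2\pi}}\;\|\bar\beta-\bar\rho\|_q^2 .
\]
Equation \ref{eq:scale} with $\lambda=\|\beta\|_q/\|\rho\|_q$ gives $\|\beta-\rho\|_1\le2\|\beta\|_q\|\bar\beta-\bar\rho\|_1$. By the equivalence of norms, the derivative is thus at most $-\kappa\|\beta-\rho\|_1^2$ for some $\kappa>0$ depending on $\beta$ and $q$. By equation \ref{eq:int}, $m=\inf_{i,t}\rho_i(t)$ is positive, and $\log y\le y-1$ gives
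\[
D(\beta\,\|\,\rho)\le\sum_i(\beta_i-\rho_i)^2/\rho_i\le\|\beta-\rho\|_1^2/m .
\]
Therefore $D(\beta\,\|\,\rho(t))\le e^{-\kappa mt}D(\beta\,\|\,\rho(0))$.

\medskip
\noindent\textbf{The perturbation equation of Mann and Helbing.} Take $q$ to be the identity, and write $\rho=\beta+\Delta$, $\sigma_B^2=\sum_i\beta_i^2$ and $c=1/(2\sqrt{2\pi}\,\sigma_B)$. To first order in $\Delta$, the last term of equation \ref{eq:normal} is
\[
-c\,\big(\Delta_i-\beta_i\,(\beta\cdot\Delta)/\sigma_B^2\big).
\]
Here $\beta\cdot\Delta$ is the covariance of $\beta\cdot x$ and $\Delta\cdot x$, which are treated as independent in \cite{mann}. Omitting it leaves $-c\Delta_i$. Up to a term common to all factors, this is the large-$n$ reward found there for both families of perturbations. Substituting it in equation \ref{eq:rep} gives, to first order, their equation
\[
\dot\Delta_i=c\,\beta_i\Big(-\Delta_i+\sum_j\beta_j\Delta_j\Big).
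\]
Their treatment of correlated factors changes only the positive constant $c$. Since $\sum_i\Delta_i=0$, this equation implies
\[
\frac{d}{dt}\sum_i\frac{\Delta_i^2}{\beta_i}=-2c\sum_i\Delta_i^2\le-2c\,\Big(\min_j\beta_j\Big)\sum_i\frac{\Delta_i^2}{\beta_i},
\]
which is the quadratic analogue of equation \ref{eq:key}. So in their equation too, every perturbation decays exponentially, including those that depend on $\beta$.

\end{document}
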